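\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[english]{babel}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks[2]

\title{Cubic Damping Need Not Stabilise a Family of Oscillators:\\ Nonlinear Feedback without Compactness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\left( {#1} \mid {#2} \right)}
\newcommand{\norm}[1]{\Vert{#1}\Vert}
\newcommand{\cost}{\operatorname{cost}}
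\newcommand{\dft}{\operatorname{def}}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}
\maketitle

\begin{abstract}
We ask whether a passive linear system that is asymptotically stabilised by linear output feedback is also stabilised by nonlinear monotone feedback, when orbits need not be precompact.
For every $p>0$, $p\neq1$, we construct countably many harmonic oscillators with distinct frequencies, all attached to one damper $|y|^{p-1}y$, and a solution whose energy does not tend to zero. For $p=1$ this is impossible.
A continuous monotone scalar damper inherits stability from the linear one for all lossless one-ports if and only if it satisfies a sector condition at the origin.
A compact set of positive frequencies guarantees stability under all odd, strictly dissipating such dampers if and only if it is a set of extended uniqueness.
The results are applied to port-Hamiltonian systems with infinite-dimensional controllers.
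\end{abstract}

\section{Introduction}

A passive linear system with input $u$ and output $y$ is usually stabilised by the feedback $u=-y$, whereas a real damper obeys a monotone law $u=-\phi(y)$.
Augner \cite{Augner} showed that port-Hamiltonian systems on an interval remain well-posed under monotone feedback, static or dynamic, and gave conditions close to the linear ones under which they remain stable. See \cite{EJP,Marx} for recent work in this direction.
The controllers in \cite{Augner} may live on any Hilbert space, so the closed loop need not have compact resolvent, but the stability theorems require the controller to dissipate its own state.
Without such a requirement one meets a basic question. If $u=-y$ drives every state to zero, does $u=-\phi(y)$ do so for every strictly increasing $\phi$ with $\phi(0)=0$?

For precompact orbits the answer is yes, by the invariance principle \cite{DS}. Without compactness this method gives weak convergence only \cite{Slemrod}.
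Strong convergence has been obtained for saturating and other dampers that are nondegenerate at the origin, see \cite{LS,CZ,HP} and the proof of Theorem 2.1 in \cite{PS}. The usual hypothesis $\phi(y)y\geq cy^2$ for small $y$ excludes cubic damping and quadratic drag.
The simplest case to consider is
\begin{equation}\label{eq:osc}
 \ddot w_n+\omega_n^2w_n=-b_n\,\phi\Big(\sum_k b_k\dot w_k\Big),\qquad n\in\N,
\end{equation}
with distinct, bounded frequencies $\omega_n>0$ and nonzero, square summable $b_n$.
If $\ph(y)=y$, the energy $\frac12\sum_n(\dot w_n^2+\omega_n^2w_n^2)$ always tends to zero.

Our main result, Theorem \ref{thm:osc}, says that no other power law has this property.
For superlinear laws this is not a scattering effect, like the non-decay of nonlinearly damped waves in the whole space \cite{MM}.
The undamped motions of \eqref{eq:osc} are almost periodic, and under damping every single oscillator comes to rest.
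It is the damper itself that passes the energy on, almost without loss, to ever more weakly coupled oscillators.
Contraction semigroups that converge weakly but not strongly go back to Baillon \cite{Baillon78}. Weak turbulence of rescaled solutions under a nonlocal damping was found in \cite{GGH}, where the energy does decay.
We know of no earlier example of the form \eqref{eq:osc}.

Section \ref{sec:background} fixes the setting and provides a comparison lemma.
In Section \ref{sec:dampers} we show that for scalar dampers a local sector condition is necessary, and not only sufficient, for inheriting stability in all lossless one-ports.
In Section \ref{sec:spectra} we determine the sets of frequencies for which all odd strict dampers work. For a Cantor set with ratio $1/\theta$, this happens exactly when $\theta$ is a Pisot number.
Section \ref{sec:osc} contains the construction for \eqref{eq:osc}, and Section \ref{sec:phs} returns to port-Hamiltonian systems.

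\section{Some Background on Passive Systems and Dampers}\label{sec:background}

Hilbert spaces are real and are complexified when needed. Measures are finite and positive. We write $\hat\mu(t)=\int e^{it\xi}d\mu(\xi)$, likewise $\widehat{F\mu}$ for a function $F$, and $\F k(\xi)=\int e^{-it\xi}k(t)\,dt$.

\begin{definition}
A \emph{passive system} on a Hilbert space $X$ is a closed subspace $\Sigma\subseteq X\times X\times\R^m\times\R^m$ such that $\ip{x'}{x}\leq\ip{u}{y}$ for all $(x',x,u,y)\in\Sigma$. It is \emph{lossless} if equality holds.
A \emph{trajectory} $(x,u,y)$ consists of a locally absolutely continuous $x$ and locally integrable $u,y$ on $[0,\infty)$ with $(\dot x,x,u,y)\in\Sigma$ almost everywhere.

A \emph{damper} is a continuous monotone map $\phi:\R^m\to\R^m$ with $\phi(0)=0$. It is \emph{strict} if $\ip{\phi(y)}{y}>0$ for $y\neq0$.
A trajectory with $u=-\phi(y)$ is a \emph{closed-loop trajectory}. We say that $\phi$ \emph{stabilises} $\Sigma$ if $x(t)\to0$ for all of them.
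\end{definition}

The distance between two closed-loop trajectories is nonincreasing.
In every concrete system below the closed loop is governed by a densely defined m-dissipative operator.
By the K\=omura--Kato Theorem \cite{Brezis} it defines a contraction semigroup $(S(t))_{t\geq0}$ on $X$, and stabilisation means that $S(t)x\to0$ for all $x\in X$.
For $m=1$ and $p>0$ we put
\[
 \phi_p(y)=|y|^{p-1}y,\qquad q=p+1,\qquad q'=q/(q-1).
\]

\begin{example}[Lossless one-ports]\label{ex:oneport}
By a \emph{lossless one-port} we mean a system $\dot x=Ax+bu$, $y=\ip{x}{b}$, where $A$ is bounded and skew-adjoint and $b$ is cyclic. Cyclicity says that $u=y=0$ forces $x=0$.
The transfer function is $G(\lambda)=\ip{(\lambda-A)^{-1}b}{b}$.

Let $\mu$ have compact support in $[0,\infty)$ and $\mu(\{0\})=0$. On $X_\mu=L_2(\mu;\C)$, regarded as a real space, define
\[
 \Sigma_\mu:\qquad \dot x=i\xi x+u,\qquad y=\Re\int x\,d\mu .
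\]
Its transfer function is $G_\mu(\lambda)=\int\lambda(\lambda^2+\xi^2)^{-1}d\mu(\xi)$.
For $\mu=\sum b_n^2\delta_{\omega_n}$ the closed loop is \eqref{eq:osc}, with $b_nx(\omega_n)=\dot w_n+i\omega_nw_n$.
On $\C\times X_\mu$ define
\[
 \Sigma_\mu^+:\qquad \dot a=ia+u-\Re\int x\,d\mu,\qquad \dot x=i\xi x+\Re a,\qquad y=\Re a ,
\]
with transfer function $(\lambda+\lambda^{-1}+G_\mu(\lambda))^{-1}$.
Both are lossless one-ports, by uniqueness of Fourier transforms.
If $\mu$ is singular, both transfer functions are imaginary almost everywhere on $i\R$, so in both cases the spectral measure of $b$ is singular.
\end{example}

The following fact is classical, cf.\ \cite{SNF}.

\begin{lemma}\label{lem:linear}
If the spectral measure of $b$ is singular, then $\phi_1$ stabilises the lossless one-port $(A,b)$.
\end{lemma}
\noindent\textbf{Proof.}
For $x(0)=b$ the output has Laplace transform $H=G/(1+G)$.
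We have $|H|^2\leq\Re H\leq1$ in the right half-plane, and $|H|^2=\Re H$ almost everywhere on $i\R$.
Since $\lambda H(\lambda)\to\norm b^2$ as $\lambda\to+\infty$, the formulas of Plancherel and Poisson give
$2\int_0^\infty y^2=\frac1\pi\int_\R\Re H(i\omega)\,d\omega=\norm b^2$.
Hence $S(t)b\to0$.
The states that tend to zero form a closed subspace, which contains $b$ and is invariant under $A-b\ip{\cdot}{b}$. It is therefore invariant under $A$ and equals $X$.
\qed\medskip

We shall compare closed-loop trajectories with freely chosen ones, by the convexity argument behind the Brezis--Ekeland principle \cite{BE}.
Let $m=1$, $\Phi(y)=\int_0^y\phi$, and let $\Phi^*$ be the convex conjugate of $\Phi$.
A \emph{perturbed trajectory} $(z,v,\eta)$ may have finitely many jumps and satisfies $(\dot z-g,z,v,\eta)\in\Sigma$ for some $g\in L_1(0,\infty;X)$.
Its \emph{defect} $\dft(z)$ is $\norm g_1$ plus the sum of the norms of the jumps. For given $p$, its \emph{cost} is
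\[
 \cost(z)=\int_0^\infty|\eta|^q+|v|^{q'}\,dt .
\]

\begin{lemma}\label{lem:compare}
Let $m=1$, and let the closed loop be given by a semigroup on $X$ as above.
\begin{enumerate}
\item If $\Sigma$ is lossless and has a trajectory $(z,v,\eta)$ with $z\neq0$, $v\eta=0$ and $\int_{t_0}^\infty\Phi(\eta)+\Phi^*(-v)\,dt<\infty$ for some $t_0$, then $\phi$ does not stabilise $\Sigma$.
\item Let $\phi=\phi_p$. For every perturbed trajectory, $x_0\in X$ and $t\geq0$,
\[
 \norm{S(t)x_0-z(t)}\leq\norm{x_0-z(0)}+\dft(z)+2\sqrt{\cost(z)} .
\]
If $\Sigma$ is lossless, then also $\big|\norm{z(t)}-\norm{z(0)}\big|\leq\dft(z)+2\sqrt{\cost(z)}$.
\item If $\phi_p$ stabilises $\Sigma$, then every perturbed trajectory of finite cost tends to zero.
\end{enumerate}
\end{lemma}
\noindent\textbf{Proof.}
By density we may assume that $x=S(\cdot)x_0$ is a trajectory. If $z$ is unperturbed, then $\phi(y)y=\Phi(y)+\Phi^*(\phi(y))$ and Young's inequality give
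\[
 \tfrac12\tfrac{d}{dt}\norm{x-z}^2\leq-\phi(y)y+\phi(y)\eta-vy+v\eta\leq\Phi(\eta)+\Phi^*(-v)+v\eta .
\]
In the first assertion $\norm z$ is constant, so it suffices to start $x$ at $z(t_1)$ with $t_1$ large.

For $\phi_p$ the right-hand side is at most $2(|\eta|^q+|v|^{q'})$.
Let $j(t)$ be the defect accumulated up to time $t$. Then $(\norm{x-z}-j)_+^2$ has no upward jumps, and its derivative is at most $4(|\eta|^q+|v|^{q'})$.
In the lossless case the same argument applies to $\norm z$, forwards and backwards in time.
This proves the second assertion. The third follows by starting late.
\qed

\section{Dampers which Inherit Stability}\label{sec:dampers}

\begin{theorem}\label{thm:dampers}
For a damper $\phi:\R\to\R$ the following are equivalent.
\begin{enumerate}
\item $\phi$ stabilises every lossless one-port that is stabilised by $u=-y$.
\item There are $c,C>0$ with $c|y|\leq|\phi(y)|\leq C|y|$ for all sufficiently small $|y|$.
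\end{enumerate}
\end{theorem}

\begin{remark}
Sufficiency of the second condition is essentially known \cite{CZ,HP,PS}. The new point is necessity: a violation along one sequence, on one side of the origin, already destroys stability for some system.
Singular measures whose transforms barely fail to be square integrable are classical \cite{Salem51}. We need a nonnegative transform with prescribed levels, and use generalised Riesz products as in \cite{Bourgain}.
\end{remark}

\begin{lemma}\label{lem:riesz}
Let $\Psi:[0,\infty)\to[0,\infty]$ be convex with $\Psi(0)=0$ and $\liminf_{r\searrow0}\Psi(r)/r^2=0$.
Then there is a nonzero singular measure $\mu$ on $[0,1]$, without atoms, such that $\Re\hat\mu\geq0$ and $\int_{t_0}^\infty\Psi(\Re\hat\mu)<\infty$ for some $t_0$.
\end{lemma}
\noindent\textbf{Proof.}
The transform will tend to zero, so we may change $\Psi$ away from $0$ and assume that it is Lipschitz continuous.
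For $M\geq2$ let $R_M(\theta)=M^{-1}|\sum_{k=1}^Me^{i2^k\theta}|^2$.
The means of $R_M$ and $(R_M-1)^2$ are $1$ and $1-1/M$. The mean of $R_M^3$ is bounded in $M$, by lacunarity.
By the Cauchy--Schwarz inequality the mean of $(\sqrt{R_M}-1)^2$ is bounded below. So there is $c<1$ such that the mean of $\sqrt{R_M}$ is less than $c$ for all $M$.

We define even measures $\mu_n=d_n\,d\xi$ on $[-1,1]$ by $d_0=1-|\xi|$ and $d_{n+1}(\xi)=R_M(T\xi)d_n(\xi)$, where $M$ and $T$ depend on $n$. Then
\[
 \hat\mu_{n+1}(t)=\hat\mu_n(t)+\frac1M\sum_{k\neq l}\hat\mu_n\big(t+(2^k-2^l)T\big),
\]
so $0\leq\hat\mu_n\in L_1\cap C_0$. The numbers $2^k-2^l$, $k\neq l$, are distinct. Hence, as $T\to\infty$, we have $\mu_{n+1}\to\mu_n$ weakly, $\lim\int\sqrt{d_{n+1}}<c\int\sqrt{d_n}$, and
\[
 \norm{\hat\mu_{n+1}-\hat\mu_n}_\infty\to\frac{\norm{\hat\mu_n}_\infty}M,\qquad
 \int\Psi(\hat\mu_{n+1})-\int\Psi(\hat\mu_n)\to M(M-1)\int\Psi\Big(\frac{\hat\mu_n}M\Big).
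\]
Given $\eps>0$, take a small $r$ with $\Psi(r)\leq\eps r^2$ and $M=\lceil\norm{\hat\mu_n}_\infty/r\rceil$.
The first limit is at most $r$. By convexity the second is at most $2\eps\norm{\hat\mu_n}_\infty\norm{\hat\mu_n}_1$.
So both differences can be made smaller than $2^{-n}$, while $\int\sqrt{d_n}<2c^n$.
Then $\mu_n$ converges weakly to a measure $\mu\neq0$ with $0\leq\hat\mu\in C_0$ and $\int\Psi(\hat\mu)<\infty$.

For $g_n=(d_n+\eps_n)^{-1/2}$ with $\eps_n$ small we have $\int g_n\,d\mu_n+\int_{-1}^1g_n^{-1}d\xi<4c^n$.
Taking the later $T$ large, we keep this inequality for all later measures, so that it holds with $\leq$ for $\mu$.
The density $d$ of the absolutely continuous part of $\mu$ then satisfies $2\int\sqrt d\leq4c^n$ for all $n$. Thus $\mu$ is singular.
Its image under $\xi\mapsto|\xi|$ is the required measure.
\qed\medskip

\noindent\textbf{Proof of Theorem \ref{thm:dampers}.}
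Assume the second condition. Along a closed-loop trajectory $y$ is bounded and $\phi(y)y$ is integrable, so $u,y\in L_2$. Now apply Lemma \ref{lem:compare}(3) with $p=1$.

If the second condition fails, there are $y_n\to0$ of a fixed sign $\pm$ such that $\phi(y_n)/y_n$ tends to $0$ or to $\infty$.
In the first case $\Phi(y_n)\leq\phi(y_n)y_n=o(y_n^2)$. Apply Lemma \ref{lem:riesz} to $\Psi(r)=\Phi(\pm r)$ and consider the trajectory $z=\pm e^{it\xi}$, $v=0$, $\eta=\pm\Re\hat\mu$ of $\Sigma_\mu$.
In the second case $\Phi^*(\phi(y_n))\leq\phi(y_n)y_n=o(\phi(y_n)^2)$. Take $\Psi(r)=\Phi^*(\pm r)$ and the trajectory $z=(0,\mp e^{it\xi})$, $v=\mp\Re\hat\mu$, $\eta=0$ of $\Sigma^+_\mu$.
By Lemmas \ref{lem:linear} and \ref{lem:compare}(1), the system is stabilised by $\phi_1$ but not by $\phi$.
\qed

\section{Frequency Sets which Guarantee Stability}\label{sec:spectra}

We now restrict the system instead of the damper.

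\begin{definition}
The \emph{critical set} $E(\Sigma)$ consists of those $\omega\in\R$ for which there is no constant $C$ such that
\[
 \norm x^2\leq C\big(\norm{x'-i\omega x}^2+|u|^2+|y|^2\big)
\]
for all $(x',x,u,y)$ in the complexification of $\Sigma$.
A measure $\nu$ is a \emph{Rajchman measure} if $\hat\nu(t)\to0$ as $t\to\infty$.
A closed set is a \emph{set of extended uniqueness} if it carries no nonzero Rajchman measure.
\end{definition}

The critical set is closed, and $E(\Sigma_\mu)\subseteq\pm\operatorname{supp}\mu$.
Restrictions of Rajchman measures are Rajchman measures. Countable closed sets are of extended uniqueness, and so are many perfect sets, see \cite{KL}.

\begin{theorem}\label{thm:spectra}
Let $\Sigma$ be a passive system without nonzero trajectories of constant norm with $u=y=0$, and let $E(\Sigma)$ be a set of extended uniqueness.
Then every odd strict damper stabilises $\Sigma$. If in addition $0\notin E(\Sigma)$, then every strict damper does.
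\end{theorem}

\begin{remark}
The first hypothesis is necessary for any damper to stabilise $\Sigma$. In particular, it holds if the linear damper does.
No growth condition is imposed on $\phi$, at zero or at infinity.
In the linear theory, the corresponding small sets are the countable sets for bounded semigroups \cite{AB,LV} and the Lebesgue null sets for contractions on Hilbert spaces \cite{SNF}.
Oddness is used as in Baillon's ergodic theorem \cite{Baillon76}.
\end{remark}

\begin{lemma}\label{lem:limit}
Let $\phi$ be strict and let $x$ be a closed-loop trajectory, extended by zero to $t<0$.
There is an even measure $\nu$ on $E(\Sigma)$ such that
\[
 \hat\nu(s)=\lim_{t\to\infty}\ip{x(t+s)}{x(t)},\qquad
 \lim_{t\to\infty}\norm{(k*x)(t)}^2=\int|\F k|^2d\nu\quad(k\in L_1).
\]
Under the first hypothesis of Theorem \ref{thm:spectra}, moreover, $x(t)\to0$ weakly.
\end{lemma}
\noindent\textbf{Proof.}
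Both $\norm{x(t)}$ and $\norm{x(t+s)-x(t)}$ are nonincreasing in $t$. So $x$ is uniformly continuous on $[0,\infty)$, and the first limit exists and is a continuous positive definite function of $s$.
Bochner's Theorem provides $\nu$, and the second formula follows by dominated convergence.

The quadratic form $Q=\ip uy-\ip{x'}x$ is continuous and nonnegative on $\Sigma$, hence convex and weakly lower semicontinuous.
Along the trajectory, $Q+\ip{\phi(y)}y=-\frac12\frac d{dt}\norm x^2$ is integrable.
Monotonicity along rays gives $\ip{\phi(y)}y\geq c_r|y|$ for $|y|\geq r>0$, with $c_r>0$. Comparison with unit vectors gives $|\phi(y)|\leq\ip{\phi(y)}y+C(1+|y|)$.
Hence $|y|+|\phi(y)|\leq\eps+C_\eps\ip{\phi(y)}y$ for every $\eps>0$.
It follows that $k*u\to0$ and $k*y\to0$ for $k\in C_c^\infty$.

For large $t$ the convolved quadruple lies in the complexification of $\Sigma$. For $\omega\notin E(\Sigma)$ we obtain
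\[
 \int|\F k|^2d\nu\leq C\int|\xi-\omega|^2|\F k|^2d\nu .
\]
This extends to Schwartz functions $k$, and shows that $\nu$ vanishes near $\omega$.

Finally let $0\leq k\in C_c^\infty$ and $\int k=1$. All derivatives of $k*x$ are bounded. So every sequence $t_n\to\infty$ has a subsequence along which $(k*x)(t_n+\cdot)$ and its derivative converge weakly, at every point, to a smooth function $z$ and to $\dot z$.
Then $(z,0,0)$ is a trajectory. Jensen's inequality and lower semicontinuity give $Q(\dot z,z,0,0)=0$, so $\norm z$ is constant and $z=0$.
Thus $k*x\to0$ weakly, and by uniform continuity $x\to0$ weakly.
\qed\medskip

\noindent\textbf{Proof of Theorem \ref{thm:spectra}.}
For $s,t\geq0$ we have $\norm{x(t+s)-x(t)}^2\geq2\hat\nu(0)-2\hat\nu(s)$, and therefore
\[
 \ip{x(t+s)}{x(t)}-\hat\nu(s)\leq\norm{x(t)}^2-\hat\nu(0).
\]
Letting $s\to\infty$ and then $t\to\infty$, we find $\liminf_{s\to\infty}\hat\nu(s)\geq0$.
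If $\phi$ is odd, then $-x$ is a closed-loop trajectory as well, and the same argument for $x(t+s)+x(t)$ gives $\limsup\hat\nu(s)\leq0$.
If instead $0\notin E(\Sigma)$, take a Fej\'er kernel $k\geq0$ with $\F k=0$ on $E(\Sigma)$, so that $k*\hat\nu=0$. As $\hat\nu$ is bounded and uniformly continuous, Fatou's Lemma again gives $\limsup\hat\nu(s)\leq0$.
So $\nu$ is a Rajchman measure on $E(\Sigma)$, and $\lim\norm{x(t)}^2=\nu(\R)=0$.
\qed\medskip

The class of sets cannot be enlarged.

\begin{corollary}\label{cor:spectra}
For a compact set $K\subset(0,\infty)$ the following are equivalent.
\begin{enumerate}
\item Every odd strict damper stabilises $\Sigma_\mu$ for every measure $\mu$ on $K$.
\item $K$ is a set of extended uniqueness.
\end{enumerate}
\end{corollary}
\noindent\textbf{Proof.}
One implication follows from Theorem \ref{thm:spectra}. Conversely, let $\mu\neq0$ be a Rajchman measure on $K$.
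Take smooth odd dampers $\psi_n$ which vanish on $[-1/n,1/n]$ and increase strictly outside.
If $c_n>0$ decreases fast enough, then $\phi=\sum c_n\psi_n$ is smooth and strictly increasing, and $\int\Phi(\Re\hat\mu)<\infty$.
Apply Lemma \ref{lem:compare}(1) to $z=e^{it\xi}$.
\qed

\begin{example}[Cantor sets]
For $\theta>2$ let $K_\theta=\{1+(\theta-1)\sum_{n\geq1}\eps_n\theta^{-n}:\eps_n\in\{0,1\}\}$.
The linear damper stabilises every $\Sigma_\mu$ with $\mu$ on $K_\theta$.
By the theorem of Salem and Zygmund \cite{SalemBook}, $K_\theta$ is a set of extended uniqueness if and only if $\theta$ is a Pisot number.
So all odd strict dampers stabilise all these systems if $\theta=3$, but not if $\theta=7/2$.
\end{example}

\section{Families of Oscillators}\label{sec:osc}

The counterexamples so far use a continuous measure. If the frequencies in \eqref{eq:osc} have countable closure, Corollary \ref{cor:spectra} and Theorem \ref{thm:spectra} give stability for all odd strict dampers. One might expect a basis of eigenvectors to be enough. It is not.

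\begin{theorem}\label{thm:osc}
Let $p>0$, $p\neq1$. There are distinct, bounded frequencies $\omega_n>0$ and nonzero, square summable $b_n$ such that \eqref{eq:osc} with $\phi=\phi_p$ has a solution of finite energy whose energy does not tend to zero.
If $p>1$, the frequencies can be taken in any prescribed compact interval $I\subset(0,\infty)$ of positive length.
\end{theorem}

\begin{remark}
By Lemma \ref{lem:linear} the linear damper stabilises the same system. By Lemma \ref{lem:limit} the energy of each single oscillator tends to zero.
\end{remark}

The sublinear case is an adaptation of Donoghue's example \cite{Donoghue} on rank-one perturbations.\medskip

\noindent\textbf{Proof of Theorem \ref{thm:osc} for $p<1$.}
Here $q'>2$. For each $\alpha<1$ there is a probability measure $\sigma$ on a compact null set $K\subset[1,2]$ with $\hat\sigma(t)=O(|t|^{-\alpha/2})$, see \cite{Salem51}. So we may choose $\hat\sigma\in L_{q'}$.
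Cover $K$ by $N_n$ intervals of radius $\eps_n$ centred in $K$, where $\sum N_n\eps_n<\infty$. Give each centre the mass $\eps_n$, and let $\mu$ be the sum of $\sigma$ and all these atoms.
The trajectory of $\Sigma_\mu^+$ with $a=0$, $x=0$ on the atoms and $x=e^{it\xi}$ elsewhere has input $\Re\hat\sigma$ and output $0$. By Lemma \ref{lem:compare}(1), $\phi_p$ does not stabilise $\Sigma_\mu^+$.

For $\omega\in\pm K$ we have $\Re G_\mu(\eps_n+i\omega)\geq1/4$, so the transfer function of $\Sigma_\mu^+$ satisfies $|G(\eps_n+i\omega)|\leq4$.
The spectral measure of $b$ is singular, and thus carried by the points where $\Re G(\eps+i\omega)\to\infty$ as $\eps\searrow0$. It therefore gives no mass to $\pm K$.
Outside $\pm iK$ the function $G$ is meromorphic, and $G(0)=0$.
So the spectral measure is purely atomic without an atom at $0$, and the closed loop is unitarily equivalent to a system \eqref{eq:osc}.
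\qed\medskip

From now on $p>1$, that is, $q>2$. The idea is that $\phi_p$ acts almost like a free end on a flat signal, and almost like a rigid link on a signal of the same power that is focused into short peaks. In neither case is much energy lost.
We arrange finitely many oscillators so that their signal returns to the damper alternately flat and focused. On each focused return part of the energy crosses into a reservoir with continuous spectrum.
The reservoir is then replaced by finitely many oscillators and a smaller reservoir, and so on.

The first lemma describes the slowly varying envelope of this process. For $0<\delta<1/2$, probability measures $\kappa_\pm,\tau$ and $V\in C_c^\infty((0,\infty);\C)$, consider the equation $\dot Z_\pm=i\lambda Z_\pm\mp V$ on $L_2((1-\delta)\kappa_\pm)\oplus L_2(\delta\tau)$ and its solution
\[
 Z_\pm(t,\lambda)=\Big(\pm\int_t^\infty e^{i\lambda(t-s)}V(s)\,ds,\ \mp\int_0^te^{i\lambda(t-s)}V(s)\,ds\Big).
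\]
It starts in the first summand and ends in the second. Its integral over both summands is
\[
 Y_\pm(t)=\pm(1-\delta)\int_t^\infty\hat\kappa_\pm(t-s)V(s)\,ds\mp\delta\int_0^t\hat\tau(t-s)V(s)\,ds,\qquad t\geq0 .
\]

\begin{lemma}\label{lem:envelope}
Let $0<\delta<1/2$. There is $C_\delta$ such that for every $\eps>0$ one can choose $V$, finitely supported $\kappa_\pm$ on $[-1,1]$, and $\tau$ with density in $C_c^\infty(-1,1)$, so that
\[
 \int|1\mp\F V|^2d\kappa_\pm\leq\delta,\qquad
 \norm V_{q'}+\norm{Y_+}_q+\norm{Y_-}_q\leq C_\delta,\qquad
 \norm{Y_+-Y_-}_q\leq\eps .
\]
\end{lemma}
\noindent\textbf{Proof.}
Let $\varrho$ be the arcsine measure $\pi^{-1}(1-\lambda^2)^{-1/2}d\lambda$. Its Hilbert transform vanishes on $(-1,1)$.
Fix $\psi\in C_c^\infty(-1,1)$ with $0\leq\psi\leq1$ and $\int|1-\psi|^2d\varrho<\delta/2$. For the moment let $W=\F^{-1}\psi$, and put
\[
 U_1(t)=\int_t^\infty\hat\tau(t-s)W(s)\,ds,\qquad U_2(t)=\int_{-\infty}^t\hat\tau(t-s)W(s)\,ds .
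\]
Up to constant factors, $\F(U_1+U_2)$ is $\psi$ times the density of $\tau$, and $\F(U_1-U_2)$ is $\psi$ times its Hilbert transform.
We obtain $\tau$ from $\varrho$ by cutting off smoothly near $\pm1$ and normalising.
As the cut-off moves towards $\pm1$, the Hilbert transform of $\tau$ tends to zero uniformly on $\operatorname{supp}\psi$.
So by the Hausdorff--Young inequality, for any $\eps_1\in(0,1)$ we can fix $\tau$ with
\[
 \norm W_{q'}+\norm{U_1+U_2}_q<C,\qquad\norm{U_1-U_2}_q<\eps_1,\qquad\int|1-\F W|^2d\tau<\delta,
\]
where $C$ depends only on $\psi$ and $q$.
These inequalities persist when $W$ is replaced by a function in $C_c^\infty$ that is sufficiently close in $L_1\cap L_{q'}$. We make this replacement.

For $R\in\N$ put $A_n=(2\delta-1)^n$ if $0\leq n<R$, $A_R=0$, and $a_n=A_{n-1}-A_n$. Then $\sum|a_n|\leq2\sum|A_n|\leq1/\delta$. For large $T$ let
\[
 V=\sum_{n=1}^Ra_nW(\,\cdot-(2n-1)T).
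\]
Let $\kappa_\pm$ be the probability measure on $\{\lambda:e^{i\lambda T}=\pm1\}$ with weights proportional to the density of $\tau$.
On this lattice $\pm\F V=\F W$. Since $\kappa_\pm\to\tau$ weakly, the first inequality holds for large $T$.

By Poisson summation, $\hat\kappa_\pm(t)=c_\pm\sum_{l\in\mathbb Z}(\pm1)^l\hat\tau(t-lT)$ with $c_\pm\to1$.
As $\hat\tau$ is a Schwartz function, $|Y_\pm(t)|\lesssim\sum_{l=0}^{2R-1}(1+|t-lT|)^{-1}$ uniformly in $T$. For $T\to\infty$,
\begin{align*}
 Y_\pm(2nT+\cdot)&\to(1-\delta)A_n(U_1+U_2),\\
 \pm Y_\pm((2n-1)T+\cdot)&\to(1-\delta)A_n(U_1+U_2)+(1-\delta)a_nU_1-\delta a_nU_2\\
 &\quad=\tfrac12\big(A_n+(1-2\delta)A_{n-1}\big)(U_1+U_2)+\tfrac12a_n(U_1-U_2).
\end{align*}
In the last line the coefficient of $U_1+U_2$ vanishes for $n<R$.
Dominated convergence gives the second inequality, with a constant independent of $R$ and $\eps_1$, and
\[
 \limsup_{T\to\infty}\norm{Y_+-Y_-}_q\leq C(1-2\delta)^R+\eps_1/\delta .
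\]
It remains to choose $\eps_1$ small, and $R$ and then $T$ large.
\qed\medskip

Let $r_j=\pm1$ be the Rudin--Shapiro signs \cite{Rudin}. The polynomials
\[
 P_h(\theta)=\sum_{j=1}^hr_je^{ij\theta},\qquad D_h(\theta)=\sum_{j=1}^he^{ij\theta}
\]
will be the flat and the focused signal. They satisfy $\norm{P_h}_\infty\leq5\sqrt h$ and $\norm{D_h}_{L_{q'}(0,2\pi)}\leq C_qh^{1/q}$.

All measures below have compact support in the interior of $I$.
We work with finite direct sums of systems $\Sigma_\mu$, in which the input is common and the outputs are added. The supports of the summands may overlap.
If the initial state is given by the same function on all summands, then this remains so, and the output and the norm are those of the system for the sum of the measures.

\begin{definition}
A \emph{packet of order $h$} is given by a nonzero measure $\sigma$ with density in $C_c^\infty(\R)$, a smooth complex function $F$, and numbers $\beta>0$, $\theta\in\R$.
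It consists of the $h$ summands $\sigma_j=\sigma(\cdot-j\beta)$, $1\leq j\leq h$, together with the state
\[
 f(\xi)=r_je^{ij\theta}F(\xi-j\beta)\quad\text{on the $j$th summand}.
\]
Only the $\sigma_j$, and not $\sigma$, have to be supported in $I$.
The \emph{energy} of the packet is $e=\norm f^2=h\int|F|^2d\sigma$, and its \emph{leak} is $\ell=\norm{\widehat{F\sigma}}_{L_q(0,\infty)}$.
\end{definition}

The free evolution $e^{it\xi}f$ of a packet is a packet, and its leak tends to zero as $t\to\infty$.
The next lemma is the core of the construction. It is essential that the cost does not depend on $h'$.

\begin{lemma}\label{lem:packet}
Let $0<\delta<1/2$ and $h\in\N$. There are constants $C(\delta)$ and $B(\delta,h)$, which otherwise depend only on $q$, with the following property.
Consider a packet of order $h$ with energy $e>0$ and leak $\ell$, and let $h'\in\N$.
Let $\mu_0$ be the sum of finitely many atoms and a measure with bounded density. Assume that $F$ vanishes near $\xi-j\beta$ for all atoms $\xi$ of $\mu_0$ and $1\leq j\leq h$.

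Then for large $N$ there are measures $\sigma_j^N$, a time $T_N$ and a perturbed trajectory $(z,v,\eta)$ on $X_{\mu_0}\oplus\bigoplus_jX_{\sigma_j^N}$ such that, as $N\to\infty$:
\begin{enumerate}
\item $\sigma_j^N\to\sigma_j$ weakly, with equal mass. Each $\sigma_j^N$ is split into finitely many summands, which are finitely supported or have smooth densities. The smooth ones carry the fraction $\delta$ of the mass.
\item $z(0)$ vanishes on $\mu_0$, and $\norm{z(0)-f}^2\leq2\delta e+o(1)$. Here $f$ is given on $\sigma_j^N$ by the same formula as on $\sigma_j$.
\item The only perturbation is a jump of norm $o(1)$ at $T_N$. Afterwards $v=0$, and $z$ is the free evolution of finitely many packets of order $h'$, which occupy exactly the smooth summands of the $\sigma_j^N$.
\item $\eta=\eta_1+\eta_2$, where $\norm{\eta_1}_q\leq B(\delta,h)\ell$ and
\[
 \norm{\eta_2}_q^q+\norm v_{q'}^{q'}\leq C(\delta)\,h^{\frac1q-\frac12}\,e .
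\]
On every bounded time interval, $\eta_2\to0$ in $L_q$ and $v\to0$ in $L_{q'}$.
\end{enumerate}
\end{lemma}
\noindent\textbf{Proof.}
\emph{First step: construction.}
Apply Lemma \ref{lem:envelope} with $\eps=h^{-1/2}$. Write $Y_\pm=Y\pm Y^\flat$ and fix $T$ with $\operatorname{supp}V\subset(0,T)$.
Let $M$ be the mass of $\sigma$ and $\gamma=h^{1/q-1/2}$, and define $L$ by
\begin{equation}\label{eq:L}
 L\Big(\frac{eM}{Nh'}\Big)^{q/2}=\gamma e .
\end{equation}
Thus $L$ is a constant multiple of $N^{q/2}$. Put $T_N=LT$.
Constants in $O(\cdot)$ and $\lesssim$ may depend on everything except $N$, whereas $C$ depends only on $\delta$ and $q$.

Choose independent random variables $\alpha_l,\beta_l$, $1\leq l\leq N$, where $\alpha_l$ has law $\sigma/M$ and $\beta_l$ is uniform on $[1/\log N,2/\log N]$. Put
\[
 c_{jkl}=j\beta+\alpha_l+k\beta_l,\qquad1\leq j\leq h,\quad1\leq k\leq h',\quad 1\leq l\leq N .
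\]
The \emph{band} $(j,k,l)$ consists of the images of the two measures $\frac M{Nh'}(1-\delta)\kappa_\pm$ and $\frac M{Nh'}\delta\tau$ under $\lambda\mapsto\xi=c_{jkl}+\lambda/L$, where $\pm$ is the sign of $r_jr_k$.
Let $\sigma_j^N$ consist of the bands with first index $j$. By the law of large numbers, assertion 1 holds in probability.

For $Q\in\{P,D\}$ put
\[
 \Xi_Q(t)=\frac1{\sqrt{Nh'}}\sum_{l=1}^NF(\alpha_l)e^{i\alpha_lt}Q_{h'}(\beta_lt).
\]
The input is $v=2\Re\tilde v$, where
\[
 \tilde v(t)=-\frac{V(t/L)}L\sum_{j,k,l}r_ke^{ij\theta}F(\alpha_l)e^{ic_{jkl}t}
 =-\frac{\sqrt{Nh'}}LV(t/L)D_h(\beta t+\theta)\Xi_P(t).
\]
Define $z^0=0$ on $\mu_0$, and on the band $(j,k,l)$ put
\[
 z^0(t,\xi)=r_je^{ij\theta}F(\alpha_l)e^{ic_{jkl}t}Z_\pm(t/L,\lambda).
\]
On this band, $\dot z^0-i\xi z^0$ is exactly the term $(j,k,l)$ of $\tilde v$.
On $[0,T_N)$ let $z$ be the trajectory with input $v$ and $z(0)=z^0(0)$. For $t\geq T_N$ let $z=z^0$.

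On the band $(j,k,l)$ we have $f=r_je^{ij\theta}F(\alpha_l)+o(1)$. So the first inequality of Lemma \ref{lem:envelope} and the law of large numbers give assertion 2 in probability.
For $t\geq T_N$ the state $z^0$ vanishes on the atoms. On the smooth part of the band it equals $-r_ke^{ij\theta}F(\alpha_l)e^{it\xi}\F V(\lambda)$.
For fixed $j$ and $l$, this is a freely evolving packet of order $h'$ with spacing $\beta_l$.

\emph{Second step: the cost.}
The output of $z^0$ is
\[
 \eta^0(t)=\frac M{\sqrt{Nh'}}\Re\Big[Y(t/L)P_h(\beta t+\theta)\Xi_D(t)+Y^\flat(t/L)D_h(\beta t+\theta)\Xi_P(t)\Big].
\]
Let $\eta_1=\E\eta^0$. Since $M(Nh')^{-1/2}|\E\Xi_Q|\leq|\widehat{F\sigma}|$, we may take $B(\delta,h)=h(\norm Y_\infty+\norm{Y^\flat}_\infty)$.

For independent centred random variables, Rosenthal's inequality \cite{Rosenthal} reads
\[
 \E\Big|\sum X_l\Big|^q\leq C_q\Big(\sum\E|X_l|^2\Big)^{q/2}+C_q\sum\E|X_l|^q .
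\]
As $\E|F(\alpha_l)|^2=e/(hM)$, it gives
\[
 \E|\Xi_Q(t)-\E\Xi_Q(t)|^q\leq C\Big(\frac e{hM}\cdot\frac{\E|Q_{h'}(\beta_1t)|^2}{h'}\Big)^{q/2}+O(N^{1-q/2}).
\]
Here $\E|Q_{h'}(\beta_1t)|^2$ is bounded. For both choices of $Q$ it equals $h'+O(t^{-1}\log N)$, which tends to $h'$ if $t=Ls$ with $s>0$ fixed.
Dominated convergence and \eqref{eq:L} give, for large $N$,
\[
 \E\norm{\eta^0-\eta_1}_q^q\leq CL\Big(\frac{eM}{Nh'h}\Big)^{q/2}\big(h^{q/2}C_\delta^q+h^q\eps^q\big)\leq C\gamma e .
\]
Also $\E|\eta^0(t)-\eta_1(t)|^q=O(N^{-q/2})$ uniformly in $t$.

The support of $V(\cdot/L)$ lies in $\{t\geq cL\}$ for some $c>0$. There $\widehat{F\sigma}$ is smaller than every power of $1/L$, so $\E|\Xi_P(t)|^2\leq2e/(hM)$ for large $N$.
Averaging the periodic function $|D_h(\beta t+\theta)|^{q'}$, and using $q'<2$ and \eqref{eq:L}, we obtain
\[
 \E\norm v_{q'}^{q'}\leq CL^{1-q'}\Big(\frac{Nh'e}{hM}\Big)^{q'/2}h^{q'/q}
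 =C\Big[L^{-1/q}\Big(\frac{Nh'}{eM}\Big)^{1/2}\gamma e\Big]^{q'}=C\gamma e .
\]

\emph{Third step: interaction between the bands.}
We show that the jump at $T_N$ and $\norm{\eta-\eta^0}_q$ tend to zero in probability.
Write $v=\sum_lv_l$ according to the third index, and let $R_l(t,\xi)=\int_0^te^{i\xi(t-s)}v_l(s)\,ds$.
Integration by parts gives
\begin{equation}\label{eq:R}
 \sup_t|R_l(t,\xi)|\lesssim|F(\alpha_l)|\sum_{j,k}\frac1{1+L|\xi-c_{jkl}|},\qquad\xi\in I .
\end{equation}
The variable $\alpha_l$ has a bounded density, and $\E v_l$ contains the factor $V(t/L)\widehat{F\sigma}(t)$. Hence, uniformly in $\xi\in I$ and $t\leq T_N$,
\begin{equation}\label{eq:moments}
 \E\sup_t|R_l|\lesssim\frac{\log L}L,\qquad\E|R_l|^2\lesssim\frac1L,\qquad|\E R_l|\lesssim L^{-10}.
\end{equation}
Let $t<T_N$. On $\mu_0$ we have $z-z^0=\sum_nR_n$.
Distinct frequencies $c_{jkl}$ with the same $l$ are at least $1/\log N$ apart. So on the bands with third index $l$ we have $z-z^0=\sum_{n\neq l}R_n+O(L^{-1}\log N)$.
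These bands are independent of $R_n$ for $n\neq l$. By \eqref{eq:moments}, the squared norm of the jump has expectation $O(N/L)=o(1)$.

For $l\geq1$ let $\mu_l$ be the total measure of the bands with third index $l$. Its mass is $hM/N$, and $\E\mu_l$ has a density that is $O(1/N)$.
On $[0,T_N)$ we have
\[
 \eta-\eta^0=\Re H+O(L^{-1}\log N),\qquad
 H=\sum_{n=1}^N\ \sum_{0\leq l\leq N,\ l\neq n}H_{ln},\qquad H_{ln}=\int R_n\,d\mu_l .
\]
The remainder tends to zero in $L_q(0,T_N)$. By \eqref{eq:moments},
\begin{equation}\label{eq:sup}
 \E\sup_t|H|\lesssim\frac{N\log L}L\to0 .
\end{equation}
We next bound $\E|H(t)|^2$.
By \eqref{eq:R} and the assumption on the atoms of $\mu_0$, we have $|H_{0n}|\lesssim L^{-1}\log L$. These variables are independent and have means $O(L^{-10})$, so their sum has second moment $O(NL^{-2}\log^2L)$.
For $l\geq1$ we have $\E|H_{ln}|^2\lesssim N^{-2}L^{-1}$ and $|\E H_{ln}|\lesssim L^{-10}$. The conditional expectation of $H_{ln}$, given either $(\alpha_l,\beta_l)$ or $(\alpha_n,\beta_n)$, is $O(N^{-1}L^{-1}\log L)$.
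Expand the square, and sort the terms according to whether the two index pairs have two, one or no indices in common. This gives
\[
 \E|H(t)|^2\lesssim\frac1L+\frac{N\log^2L}{L^2}+\frac{N^4}{L^{20}}\lesssim\frac1L .
\]
So $\int_0^{T_N}|H|^2$ is bounded in expectation. Together with \eqref{eq:sup} and $q>2$, this shows that $\int_0^{T_N}|H|^q\to0$ in probability.

Put $\eta_2=\eta-\eta_1$. By Markov's inequality, the bound in assertion 4 holds with probability at least $1/2$ for a suitable $C(\delta)$. All the required limits hold in probability. So for each large $N$ we can choose a realisation for which assertions 1--4 hold.
\qed\medskip

\noindent\textbf{Proof of Theorem \ref{thm:osc} for $p>1$.}
For a fixed $x_0\in C(I;\C)$ let $x_\mu$ be the closed-loop trajectory of $\Sigma_\mu$ with initial state $x_0$. Its output satisfies
\[
 y(t)=\Re\widehat{x_0\mu}(t)-\int_0^t\Re\hat\mu(t-s)\,\phi_p(y(s))\,ds,\qquad|y(t)|\leq\norm{x_0}_\infty\,\mu(I).
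\]
Since $\phi_p$ is locally Lipschitz continuous, Gronwall's Lemma shows that, for each $t$, the function $x_\mu(t)\in C(I;\C)$ depends continuously on $\mu$ in the weak topology.

Let $\Delta_n=\frac14-2^{-n-2}$ for $n\geq1$. Choose first $\delta_n<1/2$ and then $h_n$ such that
\begin{equation}\label{eq:param}
 2\sqrt{\delta_n}+4\sqrt{\gamma_n}<\Delta_{n+1}-\Delta_n,\qquad\text{where }\gamma_n=C(\delta_n)h_n^{\frac1q-\frac12}.
\end{equation}
We construct measures $\mu_n$. Each is decomposed into a finitely supported measure $\kappa_n$ and the summands of finitely many packets of order $h_n$.
The state $f_n$ given by these packets, and equal to zero on $\kappa_n$, will satisfy
\begin{equation}\label{eq:induction}
 \big|\norm{f_n}-1\big|<\Delta_n,\qquad\limsup_{t\to\infty}\norm{x_{\mu_n}(t)-e^{it\xi}f_n}<\Delta_n .
\end{equation}
For $n=1$ take one packet of energy $1$ whose summands have disjoint supports. Let it evolve freely until its remaining cost is less than $\Delta_1^2/4$. Call the result $f_1$, and let $x_0$ be a continuous extension of $f_1$ to $I$.
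Then \eqref{eq:induction} holds by Lemma \ref{lem:compare}(2).

Let $\mu_n$ be given. Choose $t_n$ so large that $g=e^{it_n\xi}f_n$ satisfies $\norm{x_{\mu_n}(t_n)-g}<\Delta_n$, and that $B(\delta_n,h_n)$ times the sum of the leaks of its packets is as small as needed below.
By continuity, the inequalities
\begin{equation}\label{eq:open}
 \big|\norm g-1\big|<\Delta_n,\qquad\norm{x_\mu(t_n)-g}<\Delta_n
\end{equation}
hold for every $\mu$ obtained from $\mu_n$ by sufficiently small weak perturbations of the summands.

We treat the packets of $g$ one after another. For the current packet let $\mu_0$ be the sum of all other summands, in their present form.
Multiply $F$ by a smooth cut-off that vanishes near the finitely many points required in Lemma \ref{lem:packet}. This changes the state and, by the Hausdorff--Young inequality, the leak as little as we please.
If the energy is zero, replace the summands by weakly close, finitely supported measures of the same mass, and take the zero trajectory.
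Otherwise apply Lemma \ref{lem:packet} with $\delta=\delta_n$, $h'=h_{n+1}$ and $N$ large.

Three facts allow us to combine the resulting trajectories.
First, their initial states lie in mutually orthogonal subspaces.
Secondly, on $\mu_0$ each of them is given by a continuous function of $(t,\xi)$ up to its jump, and vanishes afterwards. If later steps change $\mu_0$ by a small weak perturbation, the same input and initial state give a perturbed trajectory of the new system, whose output in $L_q$ and whose jump change arbitrarily little.
Thirdly, if $\chi\in L_q$ is fixed, and $\eta_2$ is bounded in $L_q$ and tends to zero locally, then $\norm{\chi+\eta_2}_q^q\leq\norm\chi_q^q+\norm{\eta_2}_q^q+o(1)$. The same holds for the inputs in $L_{q'}$. So the costs add, up to an arbitrarily small error, if each $N$ is large compared with the earlier choices.

Let $\mu_{n+1}$ be the resulting measure, chosen to satisfy \eqref{eq:open}, and let $z$ be the sum of the trajectories. Since $\norm{f_n}^2<2$, we can achieve
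\[
 \norm{z(0)-g}^2\leq4\delta_n,\qquad\cost(z)\leq4\gamma_n,
\]
with $\dft(z)$ arbitrarily small.
For large $t$ we have $z(t)=e^{i(t_n+t)\xi}f_{n+1}$, where $f_{n+1}$ consists of packets of order $h_{n+1}$.
Lemma \ref{lem:compare}(2), \eqref{eq:param} and \eqref{eq:open} now give \eqref{eq:induction} for $n+1$.

All $\mu_n$ have the same mass, $\kappa_{n+1}\geq\kappa_n$, and the mass of $\mu_n-\kappa_n$ is at least halved in each step.
So $\mu_n$ converges in total variation to the purely atomic measure $\mu=\sup_n\kappa_n$.
Since norms of closed-loop trajectories are nonincreasing, \eqref{eq:induction} gives $\norm{x_{\mu_n}(t)}\geq1/2$ for all $t\geq0$ and all $n$.
By continuity, $\norm{x_\mu(t)}\geq1/2$ for all $t\geq0$.
\qed

\begin{remark}
Two questions remain open. We do not know whether every damper that violates the sector condition fails for some system \eqref{eq:osc}; the proof above uses the power law. Nor do we know whether oddness can be dropped in Theorem \ref{thm:spectra} when $0\in E(\Sigma)$.
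\end{remark}

\section{Port-Hamiltonian Systems with Dynamic Controllers}\label{sec:phs}

Let $\mathfrak S=(\mathfrak A,\mathfrak B,\mathfrak C)$ be a real impedance passive port-Hamiltonian system in the sense of \cite{Augner}.
Thus $\mathfrak Ax=\sum_kP_k(\mathcal Hx)^{(k)}$ is a differential operator of any order on $X=L_2(0,1)^d$, with a bounded, measurable, coercive density $\mathcal H$.
We use $m$ boundary ports, with input $\mathfrak Bx$ and output $\mathfrak Cx$, and set any remaining inputs to zero.

We need the following facts from \cite{Augner}.
The operator $\mathfrak A$ is closed, and its domain embeds compactly in $X$. The maps $\mathfrak B,\mathfrak C$ are bounded on $D(\mathfrak A)$, the map $\mathfrak B$ is onto, and $\mathfrak A|_{\ker\mathfrak B}$ is m-dissipative.
For every densely defined m-dissipative controller $M_c$ on $X_c\times\R^m$, the interconnection $\dot x=\mathfrak Ax$, $(\dot x_c,\mathfrak Bx)\in M_c(x_c,\mathfrak Cx)$ is governed by a densely defined m-dissipative operator on $X\times X_c$.

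By compactness, $\omega$ is critical for $\mathfrak S$ only if
\begin{equation}\label{eq:eigen}
 \mathfrak Ax=i\omega x,\qquad\mathfrak Bx=\mathfrak Cx=0
\end{equation}
has a nonzero solution.
Our first application requires no dissipation of the controller state.

\begin{corollary}
Let $A_c$ be a linear m-dissipative operator on a Hilbert space $X_c$, and let $B_c:\R^m\to X_c$ be linear. Assume that $\{\omega\in\R:i\omega\in\sigma(A_c)\}$ is a set of extended uniqueness. If
\[
 \dot x=\mathfrak Ax,\qquad\dot x_c=A_cx_c+B_c\mathfrak Cx,\qquad\mathfrak Bx=-B_c^*x_c-\phi(\mathfrak Cx)
\]
is asymptotically stable for $\phi(y)=y$, then it is globally asymptotically stable for every odd strict damper. If $0\notin\sigma(A_c)$, oddness is not needed.
\end{corollary}
\noindent\textbf{Proof.}
With $u=\mathfrak Bx+B_c^*x_c$ and $y=\mathfrak Cx$ we obtain a passive system $\Sigma$.
Linear stability gives the first hypothesis of Theorem \ref{thm:spectra}, and excludes nonzero solutions of \eqref{eq:eigen}.
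If $i\omega\notin\sigma(A_c)$, then $\norm{x_c}\lesssim\norm{x_c'-i\omega x_c}+|y|$. This and $|u|$ control $\mathfrak Bx$, so $\omega\notin E(\Sigma)$. Now apply Theorem \ref{thm:spectra}.
\qed\medskip

In the second application the plant is joined to a lossless vibration absorber through a dashpot.

\begin{corollary}
Let $m=1$ and $p>1$, and assume that the feedback $\mathfrak Bx=-\mathfrak Cx$ stabilises $\mathfrak S$.
Then there is a purely atomic measure $\mu$ such that, with $(A_c,b)$ denoting the one-port $\Sigma_\mu$, the system
\[
 \dot x=\mathfrak Ax,\qquad\dot x_c=A_cx_c+bu,\qquad\mathfrak Bx=u=-\phi\big(\mathfrak Cx+\ip{x_c}b\big)
\]
is globally asymptotically stable for $\phi=\phi_1$ but not for $\phi=\phi_p$.
\end{corollary}
\noindent\textbf{Proof.}
The controller is continuous, everywhere defined and dissipative, hence m-dissipative.
The spectrum of $\mathfrak A|_{\ker\mathfrak B}$ is discrete. Choose $I$ such that $\pm iI$ avoids it, and take $\mu$ from Theorem \ref{thm:osc}.
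Let $k$ be a real Schwartz function with $\F k=1$ on $\pm I$, such that $\operatorname{supp}\F k$ is compact and $i\operatorname{supp}\F k$ avoids this spectrum too.
On this support the map $(i\omega-\mathfrak A,\mathfrak B)$, defined on $D(\mathfrak A)$, has an inverse that is smooth in $\omega$.
So there is a Schwartz function $\Gamma$ with values in $D(\mathfrak A)$ such that $\dot\Gamma=\mathfrak A\Gamma$ and $\mathfrak B\Gamma=k$.
Moreover, if $x$ is a trajectory of $\mathfrak S$ with input $u$ that is bounded in $D(\mathfrak A)$, then $k*x-\Gamma*u$ is a Schwartz function with values in $D(\mathfrak A)$. As before, trajectories are extended by zero.

Let $(x_c,u,y)$ be a closed-loop trajectory of $\Sigma_\mu$ for $\phi_p$ that does not tend to zero. Then $y\in L_q$ and $u\in L_{q'}\cap L_\infty\subseteq L_q$.
Hence $(\Gamma*u,k*x_c)$ is a perturbed trajectory of the interconnection, with force $(0,k\,x_c(0))$ and finite cost.
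By Lemma \ref{lem:limit} it does not tend to zero. By Lemma \ref{lem:compare}(3), $\phi_p$ does not stabilise the interconnection.

Now let $(x,x_c)$ be an orbit for $\phi_1$ that starts in the domain of the generator. Its input and output lie in $L_2$.
Since \eqref{eq:eigen} has no nonzero solution, the critical set of the interconnection lies in $\pm I$. By Lemma \ref{lem:limit} it suffices to show that $k*(x,x_c)\to0$.
By the representation above, $k*x\to0$ and $\mathfrak C(k*x)\in L_2$.
So $k*x_c$ is a perturbed trajectory of $\Sigma_\mu$ with input and output in $L_2$. It tends to zero by Lemmas \ref{lem:linear} and \ref{lem:compare}(3).
\qed

\end{document}
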